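# Exact Approximation and Regret Exponents for Nash Q-Learning with Random Fourier Features at the Critical Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. [2026] bound the exploitability regret of Nash Q-learning with $D$ random Fourier features (RFNashQ) over $K$ episodes, charging an additive term of order $KD^{-1/2}$ for the features. We determine how far this term can be improved when states lie in a ball of fixed dimension and radius $\rho\sqrt{\log K}$ kernel bandwidths. We first compute the exact exponent of the norm-penalized uniform error with which $K^\theta$ features approximate the unit ball of the Gaussian RKHS. For weights of subpolynomial norm, the exponent of $1/D$ is a closed-form expression in complete elliptic integrals, and it takes every value in $(1/2,\infty)$ as $\rho$ varies. We then obtain the exact worst-case regret exponent of RFNashQ for every ridge parameter $K^{-\zeta}$, $\zeta\ge0$, with the best constant bonus multiplier $\beta\ge1$. This assumes a fixed horizon, a fixed number of actions, and Bellman targets in a fixed RKHS ball up to additive constants. For $\theta<1$, the exponent of $KD^{-1/2}$ can be strictly improved at every finite $\rho$, and it is the limit as $\rho\to\infty$. The regret lower bound concerns RFNashQ, not all algorithms.

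## 1 INTRODUCTION

Random Fourier features replace a kernel by a fixed number of sinusoids with random frequencies. In a zero-sum Markov game, they reduce equilibrium learning to ridge regressions and matrix games. The cost of each regression grows with the number $D$ of features, so one would like to know how many are needed.

Chen et al. [2026] address this question with a regret bound that contains a representation term of order $KHD^{-1/2}$. The rate $D^{-1/2}$ enters through their Assumption 5.1, and it is the Monte Carlo rate for estimating a kernel value. Ridge regression, however, refits the coefficients after the frequencies are drawn. It need not inherit the Monte Carlo error.

We show that a different obstruction determines the error. Among $D$ Gaussian frequencies, the largest has size about $\sqrt{2\log D}$. Higher frequencies must be imitated by combinations of lower ones. Imitation gets harder as the domain grows, and it requires large weights, which the ridge penalty discourages. These effects balance when the radius is of order $\sqrt{\log D}$. At this critical radius they define an obstacle problem for subharmonic functions, which we solve explicitly.

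We prove three results.

- **The approximation exponent.** In fixed dimension and at the critical radius, we give matching upper and lower exponents for every polynomially small penalty on the weights (Theorem 5.1). Subpolynomial weights give a closed formula (Corollary 5.1).
- **The regret exponent.** Under the kernel closure condition of Assumption 3.1, the same function determines the worst-case regret of RFNashQ. No constant bonus multiplier $\beta\ge1$ avoids the lower bound (Theorem 5.2).
- **The feature threshold.** In this setting, with ridge parameter 1, regret $K^{1/2+o(1)}$ is attainable with $K^\theta$ features exactly when $\theta\ge\theta_\star(\rho)$, for an explicit $\theta_\star(\rho)\in(0,1)$ (Corollary 5.2).

## 2 RELATED WORK

**Upper bounds for random features.** The features are due to Rahimi and Recht [2007]. Sriperumbudur and Szabó [2015] give optimal rates for approximating the kernel itself. Bach [2017] studies approximation of RKHS balls with bounded weights, and nearly attains the eigenvalue rate by changing the sampling law. Rudi and Rosasco [2017] and Wang [2026] give sufficient feature counts for regression under conditions on the compatibility of features and data. Ming and Yu [2025, 2026] prove spectral convergence of random Fourier expansions. Their one-dimensional analysis also shows that the feature matrices are exponentially ill-conditioned. Thus it is known that fitted coefficients can beat the Monte Carlo rate.

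**Lower bounds.** The closest result is that of Avron et al. [2017]. On domains of growing radius, they show that spectral approximation of an $n$-point Gaussian kernel matrix with ridge $\lambda$ can require $\Omega(n/\lambda)$ features. The idea of exploiting undersampled high frequencies is theirs. Their bound is the analogue of our limit $\rho\to\infty$.

**Optimistic learning.** Our regret upper bound follows the misspecified least-squares analysis of Jin et al. [2020]. Xie et al. [2020] and Cisneros-Velarde and Koyejo [2023] analyze optimistic least squares in games, and Yang et al. [2020] use a kernel closure condition like ours. Mutný and Krause [2018] avoid Monte Carlo error by using quadrature frequencies.

**Potential theory.** Using an external field to locate the maximum of a weighted polynomial goes back to Mhaskar and Saff [1985]. Batenkov et al. [2019] apply related ideas to the extrapolation of entire functions. We use this method for bounded functions of exponential type.

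**Positioning of this work.** We keep the standard Gaussian sampling law and account for the size of the weights. To our knowledge, neither the exponent that results at the critical radius nor the corresponding regret exponent was previously known.

## 3 PRELIMINARIES

**Scaling.** The kernel is $e^{-|s-s'|^2/2}$ on $\mathbb R^d$, with RKHS $\mathcal H$. Let $\mathbb B_R$ be the closed ball of radius $R$ about the origin. Fix $\theta,\rho>0$ and put

$$N=\log K,\qquad D=\lceil K^\theta\rceil,\qquad R=\rho\sqrt N,\qquad p=\sqrt{2\theta}.$$

We let $K\to\infty$, and constants may depend on all fixed parameters. Terms written $o(1)$ are deterministic. "With high probability" means with probability tending to one over the features.

**Features and approximation error.** With independent $\omega_j\sim\gamma:=\mathcal N(0,I_d)$ and $b_j\sim\mathrm{Unif}[0,2\pi]$, let

$$\phi(s)=D^{-1/2}\big(\cos(\omega_j^\top s+b_j)\big)_{j\le D}.$$

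For $\ell>0$, define

$$\mathrm{err}_\ell(f)=\inf_{w\in\mathbb R^D}\Big\{\sup_{s\in\mathbb B_R}|f(s)-\phi(s)^\top w|+K^{-\ell}\|w\|_2\Big\}.$$

Nonzero constants do not belong to $\mathcal H$, so we use the class

$$\mathcal F=\{c_0+f:\ c_0\in\mathbb R,\ |c_0|+\|f\|_{\mathcal H}\le1\}.$$

**Games and regret.** We consider undiscounted two-player zero-sum Markov games with horizon $H$, rewards $r_h\in[0,1]$, transitions $P_h$ and a fixed initial state. Action sets may depend on $h$. The regret is that of Chen et al.:

$$\mathrm{Regret}(K)=\sum_{k\le K}\Big[V_1^{\mathrm{BR}(\pi_k^2),\pi_k^2}-V_1^{\pi_k}\Big](s_{\rm init}).$$

**Assumption 3.1** (Kernel closure). *Fix $H\ge2$, $A\ge2$ and $B\ge H+1$. Each step has at most $A$ joint actions and a state set $\mathcal S_h\subseteq\mathbb B_R$. For every $h$, every joint action $a$ and every measurable $V$ with $|V|\le H$ (with $V=0$ if $h=H$), the function $r_h(\cdot,a)+P_hV(\cdot,a)$ agrees on $\mathcal S_h$ with a member of $B\mathcal F$.*

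This assumption does not involve the sampled features.

## 4 ALGORITHM

We study RFNashQ as defined in Section 3 of Chen et al., where regression targets are recomputed in each episode. We use a ridge parameter $\lambda=K^{-\zeta}$, $\zeta\ge0$, and a bonus multiplier $\beta$ that may depend on $K$ but is constant during the run.

In episode $k$, set $V_{k,H+1}=0$ and proceed backward in $h$. For each joint action $a$, with sums over the episodes $i<k$ in which $a_{i,h}=a$, compute

$$\Lambda=\lambda I+\sum_i\phi(s_{i,h})\phi(s_{i,h})^\top,\qquad \widehat w=\Lambda^{-1}\sum_i\phi(s_{i,h})\big[r_h(s_{i,h},a)+V_{k,h+1}(s_{i,h+1})\big],$$

$$Q_{k,h}(s,a)=\min\big\{\phi(s)^\top\widehat w+\beta\|\phi(s)\|_{\Lambda^{-1}},\ H-h+1\big\}.$$

Let $V_{k,h}(s)$ be the value of the matrix game $Q_{k,h}(s,\cdot)$. The players use a saddle point, selected by a fixed measurable function of that matrix.

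## 5 MAIN RESULTS

We first define the exponent, then state the approximation and regret results. Complete proofs follow the references.

### 5.1 THE EXTREMAL PROBLEM

For $\kappa\in(0,1)$, let $\mathsf K,\mathsf E$ be the complete elliptic integrals of the first and second kind with modulus $\kappa$. Let $\mathsf K',\mathsf E'$ be those with modulus $\sqrt{1-\kappa^2}$. Define

$$\mathsf r(\kappa)=\frac{\mathsf K-\mathsf E}{\pi\kappa},\qquad \mathsf e(\kappa)=\frac1\pi\Big(\mathsf K\mathsf K'-\frac{(\mathsf K-\mathsf E)\mathsf E'}{\kappa^2}\Big).$$

Since $\pi\mathsf r=\int_0^{\pi/2}\kappa\sin^2t\,(1-\kappa^2\sin^2t)^{-1/2}dt$, the function $\mathsf r$ increases strictly from $0$ to $\infty$. Define $\kappa_\star$ by $p\,\mathsf r(\kappa_\star)=\rho$, and let $\ell_\star=\theta\,\mathsf e(\kappa_\star)$.

For $\ell<\ell_\star$, set $\Phi(\ell)=\ell$. For $\ell\ge\ell_\star$, let $\kappa\in(0,\kappa_\star]$ solve

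$$\ell=\theta\,\mathsf e(\kappa)+cq(\mathsf K'-\mathsf E'),\qquad\text{where } q=p/\kappa,\quad c=\rho-p\,\mathsf r(\kappa).\tag{1}$$

With $S(z)=\sqrt{(z^2-p^2)(q^2-z^2)}$, set

$$g(z)=S(z)\Big[\frac{c}{z^2-p^2}+\frac1{2\pi}\int_{-p}^p\frac{t\,dt}{|S(t)|(z-t)}\Big],\qquad \Phi(\ell)=\min_{p\le x\le q}\Big\{\frac{x^2}4+\int_x^qg(t)\,dt\Big\}.\tag{2}$$

**Lemma 5.1** (Extremal Function). *For $\ell\ge\ell_\star$, equation (1) has a unique solution. There is a uniformly continuous subharmonic function $u$ on $\mathbb C$, even on $\mathbb R$, for which the following hold.*

1. *$u(z)\le\rho|\mathrm{Im}\,z|$, $u(x)=x^2/4-\ell$ on $[-p,p]$, and $\min_{x\in\mathbb R}(x^2/4-u(x))=\Phi(\ell)$.*
2. *If $v$ is subharmonic, $v(z)\le\rho|\mathrm{Im}\,z|$, and $v\le u+\delta$ on $[-p,p]$ with $\delta\ge0$, then $v\le u+\delta$ everywhere.*
3. *$\Phi(\ell)>\theta/2$ and $\Phi(\ell_\star)=\ell_\star$. If $\ell'>\ell>\ell_\star$, then $0<\ell-\Phi(\ell)<\ell'-\Phi(\ell')$.*

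**Interpretation.** Consider a signed measure on $\mathbb B_R$ that nearly annihilates the features. On a logarithmic scale, $u$ is the largest possible size of its Fourier transform. The interval $[-p,p]$ is the sampled band, and $\rho$ limits the growth off the real axis. See Appendix A.

### 5.2 RANDOM FEATURE APPROXIMATION ERROR

**Theorem 5.1** (Approximation Exponent). *Fix $d\ge1$ and $\theta,\rho,\ell>0$. With high probability,*

$$K^{-\Phi(\ell)-o(1)}\le\sup_{f\in\mathcal F}\mathrm{err}_\ell(f)\le K^{-\Phi(\ell)+o(1)}.$$

*The lower bound holds for a function in the unit ball of $\mathcal H$ that is chosen before the features.*

The upper bound combines duality, a sampling inequality and part 2 of Lemma 5.1. The lower bound constructs an entire function whose growth is governed by $u$. See Appendix B.

**Corollary 5.1** (Subpolynomial Weights). *Fix $d$ and $\kappa\in(0,1)$, and let $R=\mathsf r(\kappa)\sqrt{2\log D}$ with $D\to\infty$.*

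1. *With high probability, every $f\in\mathcal F$ is approximated uniformly on $\mathbb B_R$ to within $D^{-\mathsf e(\kappa)+o(1)}$ using weights of norm $D^{o(1)}$.*
2. *For every $\delta>0$ and $W=D^{o(1)}$, there is a deterministic $f$ with $\|f\|_{\mathcal H}\le1$ for which, with high probability, all weights of norm at most $W$ have uniform error at least $D^{-\mathsf e(\kappa)-\delta}$.*

*The function $\mathsf e$ is nonincreasing and exceeds $1/2$. It tends to $\infty$ as $\kappa\to0$ and to $1/2$ as $\kappa\to1$.*

### 5.3 REGRET BOUNDS

**Theorem 5.2** (Regret Exponent). *Fix $d\ge1$, $\theta,\rho>0$, $\zeta\ge0$ and the constants of Assumption 3.1. Let*

$$\chi=\max\Big\{\tfrac12,\ 1-\Phi\big(\tfrac{1+\zeta}2\big)\Big\}.$$

*The algorithm of Section 4 has the following properties, with expectations conditional on the features.*

1. *There is a deterministic $\beta\ge1$ such that, with high probability, $\mathbb E\,\mathrm{Regret}(K)\le K^{\chi+o(1)}$ in every game satisfying Assumption 3.1.*
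2. *For every $\delta>0$ and all large $K$, there is a finite game satisfying Assumption 3.1, chosen before the features, such that with high probability $\mathbb E\,\mathrm{Regret}(K)\ge K^{\chi-\delta}$ for every $\beta\ge1$.*

In the hard game, two actions lead to state distributions with nearly the same mean feature vector but different mean rewards. Ridge regression cannot express the difference, so a small immediate reward draws the learner to the worse action. See Appendix C.

**Corollary 5.2** (Limits of Improvement). *In the setting of Theorem 5.2:*

1. *If $\theta<1$, then $\chi<1-\theta/2$. For fixed $\theta<1$ and $\zeta$, $\chi\to1-\theta/2$ as $\rho\to\infty$.*
2. *If $\lambda=1$, then $\chi=1/2$ exactly when $\theta\ge\theta_\star(\rho)$. The threshold is the curve*
$$\rho=\frac{\mathsf r(\kappa)}{\sqrt{\mathsf e(\kappa)}},\qquad\theta_\star=\frac1{2\,\mathsf e(\kappa)},\qquad0<\kappa<1.$$
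3. *For fixed $\theta$ and $\rho$, $\chi=1/2$ for all sufficiently large $\zeta$.*

**Implication.** For fixed $\zeta$, the term $KD^{-1/2}$ has the best exponent that holds for all $\rho$. At any given $\rho$ it is loose by a power of $K$ when $\theta<1$, and a small enough ridge parameter removes the polynomial loss altogether.

## 6 NUMERICAL VALUES

Table 1 evaluates the formulas above. It does not report simulations.

Table 1: Approximation exponent (Corollary 5.1) and feature threshold at $\lambda=1$ (Corollary 5.2).

| $\kappa^2$ | $\mathsf r(\kappa)$ | $\mathsf e(\kappa)$ | $\rho$ | $\theta_\star(\rho)$ |
|---|---|---|---|---|
| 0.01 | 0.025 | 1.598 | 0.020 | 0.313 |
| 0.1 | 0.082 | 1.036 | 0.081 | 0.483 |
| 0.5 | 0.227 | 0.661 | 0.279 | 0.756 |
| 0.9 | 0.494 | 0.526 | 0.682 | 0.951 |

## 7 CONCLUSION

At the critical radius and in fixed dimension, one extremal function determines both the approximation exponent of Gaussian random Fourier features and, under kernel closure, the regret exponent of RFNashQ.

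The results are asymptotic and assume exact arithmetic, which matters when $\lambda$ is very small. They do not cover growing dimension, time-varying bonus multipliers, or the variant in the pseudocode of Chen et al. that keeps old regression targets. The corresponding exponents remain to be determined.

# Supplementary Material

## A PROOF OF LEMMA 5.1

Fix any $\kappa\in(0,\kappa_\star]$, so that $c\ge0$. Take the branch of $S$ that is analytic in the upper half-plane and positive on $(p,q)$. Its boundary values are $i|S|$ on $(-p,p)$, $-|S|$ on $(-q,-p)$, and $-i|S|$ for $|x|>q$. Write $g=g_0+cS/(z^2-p^2)$.

**Step 1: Boundary values.** Let $\psi(z)=z/\sqrt{q^2-z^2}$. The identity $\int_{-p}^p\frac{dt}{(z-t)\sqrt{p^2-t^2}}=\frac{\pi}{\sqrt{z^2-p^2}}$ gives

$$g_0(z)=\frac z2-\frac{S(z)}{2\pi}J(z),\qquad J(z)=\int_{-p}^p\frac{\psi(z)-\psi(t)}{z-t}\frac{dt}{\sqrt{p^2-t^2}}.\tag{3}$$

The function $J$ is analytic near $(-q,q)$. It is positive on that interval because $\psi$ is increasing. For real $|x|>p$, symmetry turns the integral in the definition of $g$ into $\int_{-p}^p\frac{t^2\,dt}{|S(t)|(x^2-t^2)}>0$. Hence:

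- on $(-p,p)$, $\mathrm{Re}\,g=x/2$ and $\mathrm{Im}\,g\le0$;
- for $p<|x|<q$, $g$ is real and odd, and on $(p,q)$ we have $g\ge g_0$ and $0<g_0<x/2$;
- for $|x|>q$, $\mathrm{Re}\,g=0$ and $\mathrm{Im}\,g\le0$.

We will use the standard integrals

$$\int_0^p\frac{dt}{|S|}=\frac{\mathsf K}q,\quad\int_0^p\frac{t^2dt}{|S|}=q(\mathsf K-\mathsf E),\quad\int_p^q\frac{dt}{S}=\frac{\mathsf K'}q,\quad\int_p^q\frac{t^2dt}{S}=q\mathsf E'.$$

At infinity $S\sim-iz^2$, so $g_0=-ip\,\mathsf r(\kappa)+O(z^{-2})$ and $g=-i\rho+O(z^{-2})$.

**Step 2: The potential.** Set $u(z)=\mathrm{Re}\int_q^zg$ in the closed upper half-plane, and $u(\bar z)=u(z)$. The function $g$ is bounded apart from singularities of order at most $|z\mp p|^{-1/2}$. Thus $u$ is uniformly continuous, and $u=\rho|\mathrm{Im}\,z|+O(1)$.

The distributional Laplacian of $u$ is the measure $-2\,\mathrm{Im}\,g(x)\,dx\ge0$ on $\mathbb R$. So $u$ is subharmonic, and it is harmonic off

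$$\Sigma=[-p,p]\cup\{x\in\mathbb R:|x|\ge q\}.$$

On $\mathbb R$, $u$ is even, vanishes for $|x|\ge q$, and is negative for $|x|<q$. On $[-p,p]$ it equals $x^2/4-L$, where $L=p^2/4+\int_p^qg$. The maximum principle for bounded harmonic functions on a half-plane gives $u\le\rho|\mathrm{Im}\,z|$.

**Step 3: The constant $L$.** By Step 1, the function $S\cdot(zg_0'-g_0)$ is real on $\mathbb R$ and even on $p<|x|<q$. It is bounded near $\pm p$ by (3) and near $\pm q$ by (2). By reflection it extends to an even entire function of growth $O(z^2)$. Its behavior at infinity and the value $J(0)=2\mathsf K/q$ identify it:

$$S(z)\big(zg_0'(z)-g_0(z)\big)=p\,\mathsf r(\kappa)z^2-p^2q\mathsf K/\pi.$$

Divide by $S$ and integrate over $(p,q)$. Since $g_0(p)=p/2$ and $g_0(q)=0$, integration by parts gives

$$\frac{p^2}4+\int_p^qg_0=\frac{p^2\mathsf K\mathsf K'}{2\pi}-\frac{pq\,\mathsf r(\kappa)\mathsf E'}2=\theta\,\mathsf e(\kappa).\tag{4}$$

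Also $\int_p^qS/(t^2-p^2)\,dt=\int_p^q(q^2-t^2)/S\,dt=q(\mathsf K'-\mathsf E')$. Therefore $L$ is the right side of (1).

This expression is continuous in $\kappa$ and equals $\ell_\star$ at $\kappa_\star$. It tends to infinity as $\kappa\to0$, because $c\to\rho$ and $q(\mathsf K'-\mathsf E')\to\infty$. So (1) has a solution. For this solution, $x^2/4-u$ is constant on $[0,p]$ and increasing on $[q,\infty)$. Its minimum is therefore given by (2), which proves part 1.

**Step 4: Comparison.** For $v$ as in part 2, the difference $v-u$ is upper semicontinuous, bounded above, subharmonic off $\Sigma$, and at most $\delta$ on $\Sigma$. For subharmonic functions that are bounded above, the maximum principle on a domain with nonpolar boundary permits one exceptional boundary point [Ransford, 1995, Section 3.6]. Taking that point to be $\infty$ proves part 2.

By part 2, two solutions of (1) give the same $u$. They give the same $q$, since $q$ is the first positive zero of $u$. This proves uniqueness.

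**Step 5: Part 3.** Since $g>0$ on $(p,q)$, formula (2) gives $\Phi>p^2/4=\theta/2$. If $\ell=\ell_\star$, then $c=0$ and $g<x/2$ on $(p,q)$. The minimum is then at $x=p$, so $\Phi=\ell$. If $\ell>\ell_\star$, then $c>0$ and $g(x)\to\infty$ as $x\downarrow p$, so $\Phi<\ell$.

Now let $\ell'>\ell>\ell_\star$, with potential $\widetilde u$ and set $\widetilde\Sigma$ for $\ell'$. Part 2 gives $u-\widetilde u\le\ell'-\ell$. This continuous difference is subharmonic on the connected set $\mathbb C\setminus\widetilde\Sigma$, and it is nonpositive on the two rays of $\widetilde\Sigma$. By the strong maximum principle, the inequality is strict off $[-p,p]$.

A minimizer $x_\star$ of $x^2/4-u$ lies off $[-p,p]$, because $\Phi(\ell)<\ell$. Thus

$$\Phi(\ell')\le x_\star^2/4-\widetilde u(x_\star)<\Phi(\ell)+\ell'-\ell.\qquad\square$$

## B PROOF OF APPROXIMATION EXPONENTS

### B.1 DUALITY

For a real signed measure $m$ on $\mathbb B_R$, write $\|m\|$ for its total variation and $F_m(\omega)=\int e^{i\omega^\top s}dm(s)$. Then

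$$\max_{\|f\|_{\mathcal H}\le1}\int f\,dm=\|F_m\|_{L^2(\gamma)},\qquad\Big\|\int\phi\,dm\Big\|_2^2=\frac1D\sum_j\big(\mathrm{Re}\,e^{ib_j}F_m(\omega_j)\big)^2.\tag{5}$$

Call $m$ *feasible* if $\|m\|\le1$ and $\|\int\phi\,dm\|_2\le K^{-\ell}$. Writing the uniform norm as a maximum over $\|m\|\le1$ and applying the minimax theorem gives

$$\mathrm{err}_\ell(f)=\max_{m\text{ feasible}}\int f\,dm.\tag{6}$$

The Taylor remainder bound $|t|^{n+1}/(n+1)!$ has the following consequence.

**(T)** For any constants $C_1,C_2$, a Taylor polynomial of degree $O(N)$ approximates $e^{it}$ to within $K^{-C_2}$ for real $|t|\le C_1N$.

### B.2 SAMPLING INEQUALITY

**Lemma B.1.** *With high probability, every feasible $m$ satisfies $|F_m(\omega)|\le K^{-\ell+o(1)}e^{|\omega|^2/4}$ for all $|\omega|\le p\sqrt N$.*

*Proof.* Divide $[0,2\pi]$ into eight equal arcs. A *cell* is the product of an arc and a grid cube of side $N^{-2}$ contained in $\{|\omega|\le p\sqrt N-1\}$. There are $N^{O(1)}$ cells. Each contains at least $N^{-O(1)}e^{p\sqrt N}$ of the pairs $(\omega_j,b_j)$ in expectation. By Chernoff's bound, with high probability each contains at least half its expected number. Assume this event.

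Let $m$ be feasible and $|\omega_0|\le p\sqrt N$. By (T), a polynomial $P$ of degree $n=O(N)$ is within $K^{-\ell}$ of $F_m$ on $\{|\omega|\le p\sqrt N\}$. Choose a ball $\mathcal B$ of radius $N^{1/4}$ inside $\{|\omega|\le p\sqrt N-1\}$ at distance at most 1 from $\omega_0$. Let $Z=\max_{\mathcal B}|P|=|P(\omega_\star)|$.

A real polynomial of degree $n$ bounded by 1 on the unit ball has gradient of norm at most $n^2$ there [Kellogg, 1928]. Apply this to the real parts of the unimodular multiples of $P$. It follows that $|P-P(\omega_\star)|\le Z/4$ at all points of $\mathcal B$ within $N^{1/4}/(4n^2)$ of $\omega_\star$. For large $N$, this region contains a grid cube.

On one of the arcs, $\cos(b+\arg P(\omega_\star))\ge0.7$. On the resulting cell,

$$\mathrm{Re}\,e^{ib}F_m(\omega)\ge Z/3-K^{-\ell}.$$

On $\mathcal B$ we have $|\omega|^2\le|\omega_0|^2+O(N^{3/4})$. So the cell holds at least a fraction $K^{-o(1)}e^{-|\omega_0|^2/2}$ of the features. Feasibility and (5) now give $Z\le K^{-\ell+o(1)}e^{|\omega_0|^2/4}$.

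Finally, apply Chebyshev's growth inequality on the line through $\omega_0$ and the center of $\mathcal B$:

$$|P(\omega_0)|\le Z\,T_n(1+N^{-1/4})\le Ze^{O(N^{7/8})}=ZK^{o(1)}.\qquad\square$$

### B.3 A MEASURE THAT THE FEATURES MISS

**Lemma B.2.** *Let $\ell>\ell_\star$. There are a deterministic measure $m$ on $\mathbb B_R$ and a deterministic $f$ with $\|f\|_{\mathcal H}\le1$ such that $m$ has $O(N)$ atoms, total mass zero and $\|m\|\le1$, and*

$$\int f\,dm\ge K^{-\Phi(\ell)-o(1)}.$$

*With high probability, $m$ is feasible.*

*Proof.* We place $m$ on the first coordinate axis, so that $F_m$ depends on one variable.

**Step 1: An entire function.** We use the one-point case of the extension theorem of Ohsawa and Takegoshi [1987]. For a continuous subharmonic $U$ on $\mathbb C$ and $z_0\in\mathbb C$, there is an entire $G$ with $G(z_0)=e^{U(z_0)}$ and

$$\int_{\mathbb C}|G|^2e^{-2U}(1+|z-z_0|^2)^{-2}\,dx\,dy\le C,$$

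where $C$ is an absolute constant.

Let $x_\star$ attain the minimum in (2), and let $\eta=1-1/R$. Apply the theorem with $U(z)=Nu(\eta z/\sqrt N)$ and $z_0=x_\star\sqrt N/\eta$. By uniform continuity of $u$, the oscillation of $U$ on discs of radius 3 is uniformly $o(N)$. The sub-mean inequality on unit discs therefore gives

$$|G(z)|\le K^{o(1)}(2+|z-z_0|)^2e^{U(z)}.$$

Set $F(z)=G(z)\,\mathrm{sinc}^4((z-z_0)/4)$, where $\mathrm{sinc}\,t=\sin t/t$. Since $U\le(R-1)|\mathrm{Im}\,z|$, the function $F$ has exponential type at most $R$. On the real line, $U\le0$ and

$$|F(x)|\le K^{o(1)}\frac{e^{U(x)}}{1+|x-z_0|^2}.$$

By the Paley–Wiener theorem, $F$ is the transform of a complex density on $[-R,R]$. That density is bounded by $\|F\|_{L^1}\le K^{o(1)}$. Part 1 of Lemma 5.1 gives

$$|F(x)|\le K^{-\ell+o(1)}e^{x^2/4}\qquad\text{for }|x|\le p\sqrt N.\tag{7}$$

Cauchy's estimate gives $|F'|\le K^{o(1)}|F(z_0)|$ within distance 1 of $z_0$. Hence $|F|\ge|F(z_0)|/2$ on a real interval of length $K^{-o(1)}$ about $z_0$, and

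$$\|F\|_{L^2(\gamma)}\ge K^{-o(1)}e^{U(z_0)-z_0^2/4}=K^{-\Phi(\ell)-o(1)}.$$

**Step 2: A real finite measure.** The real and imaginary parts of the density have transforms bounded by $(|F(x)|+|F(-x)|)/2$, so both satisfy (7). One of these transforms has at least half the $L^2(\gamma)$ norm of $F$. Call the corresponding measure $m_0$, and choose $f$ attaining the maximum in (5) for $m_0$.

By Carathéodory's theorem, there is a measure with at most $n+3$ atoms and total variation at most $\|m_0\|$ that has the same integrals of $1,s,\dots,s^n$ and $f$. By (T), some $n=O(N)$ preserves (7).

The total mass of this measure is at most $K^{-\ell+o(1)}$ in absolute value, by (7) at $x=0$. Subtract that mass at the origin. This preserves (7). It also preserves the lower bound on the integral of $f$, because $|f|\le1$ and $\Phi(\ell)<\ell$. Call the result $m_1$.

**Step 3: Feasibility.** The probability that some $\omega_j$ has first coordinate larger than $p\sqrt N$ in absolute value is $O(N^{-1/2})$. By (7),

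$$\int_{|x|\le p\sqrt N}|F_{m_1}|^2\,d\gamma\le K^{-2\ell+o(1)}.$$

Markov's inequality and (5) give $\|\int\phi\,dm_1\|_2\le K^{-\ell+o(1)}$ with high probability. Dividing $m_1$ by a deterministic factor $K^{o(1)}$ gives $m$. $\square$

### B.4 PROOF OF THEOREM 5.1 AND COROLLARY 5.1

**Upper bound.** First let $\ell\ge\ell_\star$, and let $m$ be feasible. For a unit vector $\nu$, the function $v(z)=N^{-1}\log|F_m(\sqrt Nz\nu)|$ is subharmonic or identically $-\infty$. It satisfies $v\le\rho|\mathrm{Im}\,z|$. Lemma B.1 and part 2 of Lemma 5.1 give $v\le u+o(1)$, uniformly in $m$ and $\nu$. Therefore

$$|F_m(\omega)|e^{-|\omega|^2/4}\le K^{-\Phi(\ell)+o(1)}\qquad\text{on }\mathbb R^d.$$

Use this bound for $|\omega|\le N$, and use $|F_m|\le1$ elsewhere. Both $\|F_m\|_{L^2(\gamma)}$ and $|F_m(0)|$ are then at most $K^{-\Phi(\ell)+o(1)}$. Equations (5) and (6) give the upper bound on $\mathcal F$. For $\ell<\ell_\star$, use $\mathrm{err}_\ell\le K^{\ell_\star-\ell}\mathrm{err}_{\ell_\star}$.

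**Lower bound.** For $\ell>\ell_\star$, use Lemma B.2 and (6). For $\ell\le\ell_\star$, take $m=K^{-\ell}\delta_0$ and $f(s)=e^{-|s|^2/2}$. This proves Theorem 5.1.

**The corollary.** Take $K=D$, $\theta=1$ and $\rho=\sqrt2\,\mathsf r(\kappa)$, so that $\ell_\star=\mathsf e(\kappa)$. Part 1 is the upper bound at $\ell_\star$. For part 2, apply Lemma B.2 at $\ell=\ell_\star+\delta$. Weights of norm at most $W$ have uniform error at least

$$\int f\,dm-WK^{-\ell}\ge K^{-\ell}$$

for large $K$, since $\Phi(\ell)<\ell$.

Approximation on a larger ball implies approximation on a smaller one, so parts 1 and 2 show that $\mathsf e$ is nonincreasing. Equation (4) and $0<g_0<x/2$ give $1/2<\mathsf e(\kappa)<1/(2\kappa^2)$. As $\kappa\to0$, we have $\mathsf K\mathsf K'\to\infty$ and $(\mathsf K-\mathsf E)\mathsf E'/\kappa^2\to\pi/4$. $\square$

## C PROOF OF REGRET EXPONENTS

Let $\ell=(1+\zeta)/2$, so that $K^{-\ell}=\sqrt{\lambda/K}$. We repeatedly use the inequality

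$$\Big\|\sum_i\phi_ie_i\Big\|_{\Lambda^{-1}}\le\Big(\sum_ie_i^2\Big)^{1/2}\qquad\text{for }\Lambda=\lambda I+\sum_i\phi_i\phi_i^\top.\tag{8}$$

It holds because the matrix $(\phi_i^\top\Lambda^{-1}\phi_j)_{i,j}$ has norm at most 1.

### C.1 UPPER BOUND

Fix features for which $\sup_{f\in B\mathcal F}\mathrm{err}_\ell(f)<\epsilon$, with a deterministic $\epsilon=K^{-\Phi(\ell)+o(1)}\le1$, and for which all $|\omega_j|\le2p\sqrt N$. Both conditions hold with high probability.

**Step 1: Effective dimension.** Let $C$ be a large constant. By (T), $\phi$ is within $K^{-C}$ on $\mathbb B_R$ of a vector-valued polynomial of degree $O(N)$. So all $\phi(s)$ lie within $K^{-C}$ of a fixed subspace of dimension $n_0=O(N^d)$. The eigenvalues of $\Lambda-\lambda I$ after the first $n_0$ sum to at most $K^{1-2C}\le\lambda$. Hence

$$\log\det(\Lambda/\lambda)\le n_0\log(1+K/\lambda)+1=N^{O(1)}.$$

Let $\mathcal V$ consist of the functions bounded by $H$ in absolute value that arise as stage values of

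$$\min\Big\{\phi^\top w_a+\sqrt{\phi^\top M_a\phi},\ H-h+1\Big\},\qquad\|w_a\|_2\le2H\sqrt{K/\lambda},\quad0\preceq M_a\preceq K^2I/\lambda.$$

For large $C$, projecting $\phi$ onto the subspace changes these functions by at most $K^{-2}$. The projected functions depend on $O(n_0^2)$ parameters of polynomial size. The stage value is 1-Lipschitz, and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. So $\mathcal V$ has a uniform $1/K$-net whose size has logarithm $N^{O(1)}$.

**Step 2: Confidence bound.** Abbasi-Yadkori et al. [2011, Theorem 1] show the following. For conditionally $\sigma$-sub-Gaussian noise $\xi_i$, with probability at least $1-\delta_0$ and at all times,

$$\Big\|\sum_i\phi_i\xi_i\Big\|_{\Lambda^{-1}}^2\le\sigma^2\big(\log\det(\Lambda/\lambda)+2\log(1/\delta_0)\big).$$

Apply this to $\xi_i=V(s_{i,h+1})-P_hV(s_{i,h},a)$ for every $h$, $a$ and $V$ in the net, and extend to $\mathcal V$ by (8). With probability at least $1-1/K$, all these norms are at most a deterministic $\beta_0=N^{O(1)}$, which we take to be at least $H$. Set $\beta=\beta_0+\sqrt K\epsilon\le K$.

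Suppose $V_{k,h+1}\in\mathcal V$, and put $T=r_h(\cdot,a)+P_hV_{k,h+1}(\cdot,a)$. By Assumption 3.1, some $w$ satisfies $\|T-\phi^\top w\|_\infty+\sqrt{\lambda/K}\|w\|_2\le\epsilon$. The normal equations and (8) give

$$\|\widehat w-w\|_\Lambda\le\beta_0+\sqrt K\|T-\phi^\top w\|_\infty+\sqrt\lambda\|w\|_2\le\beta.$$

Consequently, on $\mathcal S_h$,

$$|\phi^\top\widehat w-T|\le\epsilon+\beta\|\phi\|_{\Lambda^{-1}}.\tag{9}$$

**Step 3: Optimism and summation.** Since $\pi_k^2$ is a minimax strategy, $V_{k,h}(s)=\max_\mu\mu^\top Q_{k,h}(s,\cdot)\pi^2_{k,h}(s)$. Backward induction with (9) gives

$$V_h^{\mathrm{BR}(\pi_k^2),\pi_k^2}-(H-h+1)\epsilon\le V_{k,h}\le H.$$

Comparing the ridge objective with its value at zero gives $\|\widehat w\|_2\le2H\sqrt{K/\lambda}$. Thus $V_{k,h}\in\mathcal V$, and the induction continues.

Inequality (9) and clipping also give $Q_{k,h}\le T+\epsilon+2\beta\min\{1,\|\phi\|_{\Lambda^{-1}}\}$. Unrolling along $\pi_k$ bounds the regret of episode $k$ by

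$$2H\epsilon+2\beta\,\mathbb E_{\pi_k}\sum_h\min\{1,\|\phi(s_h)\|_{\Lambda^{-1}}\}.$$

For each $(h,a)$, the determinant lemma bounds the sum of $\min\{1,\|\phi\|^2_{\Lambda^{-1}}\}$ over its visits by twice the final value of $\log\det(\Lambda/\lambda)$. By Cauchy–Schwarz,

$$\mathbb E\,\mathrm{Regret}(K)\le H+2HK\epsilon+N^{O(1)}\beta\sqrt K\le K^{\chi+o(1)}.\qquad\square$$

### C.2 LOWER BOUND

We describe a game with $H=2$. For larger $H$, prepend steps with one state, one action and no reward. These steps do not affect the last two regressions.

**Step 1: The game.** At the initial state $0$, player 1 chooses between actions $+$ and $-$. All other action sets are singletons. Label the actions so that the solver gives $-$ probability at least $1/2$ when both entries equal the clipping level 2.

Suppose first that $\Phi(\ell)<1/2$. Since $\ell\ge1/2$, we have $\ell>\ell_\star$. Take $m$ and $f$ from Lemma B.2 at $\ell'=\ell+\delta/2$. Let $\mathcal S_2$ be the support of $m$, of size $M=O(N)$. The positive and negative parts $m_\pm$ have a common mass $\mu\le1/2$. Define

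$$P_\pm=m_\pm+(1-\mu)\,\mathrm{Unif}(\mathcal S_2),\qquad r_2=\frac{1+f}{N^3},$$

$$r_1(+)=0,\qquad r_1(-)=\Delta:=\frac1{2N^3}\int f\,dm.$$

Since $P_+-P_-=m$, action $-$ is worse by exactly $\Delta$. Assumption 3.1 holds because $r_2\in\mathcal F$ and the first step has a single state.

Let $\widehat w_k$ be the second-step ridge solution. Comparing its objective with that of an arbitrary $w$, and using Theorem 5.1, gives

$$\|\widehat w_k\|_2\le K^\ell\,\mathrm{err}_\ell(r_2)\le K^{\ell-\Phi(\ell)+o(1)}$$

for every history, with high probability over the features. By Lemma B.2,

$$\Big|\int\phi^\top\widehat w_k\,dm\Big|\le K^{-\Phi(\ell)-\delta/2+o(1)},\qquad\Delta\ge K^{-\Phi(\ell')-o(1)}.$$

Part 3 of Lemma 5.1 gives $\Phi(\ell')<\Phi(\ell)+\delta/2$. Hence, for large $K$,

$$r_1(+)-r_1(-)+\int\phi^\top\widehat w_k\,dm\le K^{-1/2},\qquad K\Delta\ge K^{\chi-\delta/2}.\tag{10}$$

If instead $\Phi(\ell)\ge1/2$, use a single second-step state, with $m=0$, $r_2=0$, $r_1(-)=0$ and $r_1(+)=\Delta=K^{-1/2}$. Again $-$ is worse by $\Delta$, and (10) holds.

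In both games, all rewards are at most $2N^{-3}$ for large $K$. Fix features for which (10) holds and $\|\phi(0)\|_2^2\ge1/4$. The latter condition holds with high probability by the law of large numbers. Fix any $\beta\ge1$. The estimates below are uniform in $\beta$.

**Step 2: A good event.** Under either action, each second-step state has probability at least $1/(2M)$. By the Azuma–Hoeffding inequality and a union bound, the following both hold with probability at least $1/2$:

- each second-step state is visited at least $K/(8M)$ times in the first $\lfloor K/2\rfloor$ episodes;
- for both actions and all $1\le n\le K$, the empirical law of the first $n$ transitions is within $M\sqrt{N/n}$ of $P_\pm$ in $\ell_1$.

Assume this event, and let $k>K/2$. Then $\|\phi(s)\|_{\Lambda^{-1}}\le\sqrt{8M/K}$ on $\mathcal S_2$. By (8), $|\phi^\top\widehat w_k|=O(N^{-5/2})$ there. Consequently

$$0\le V_{k,2}-\phi^\top\widehat w_k\le\beta\sqrt{8M/K},\qquad\|V_{k,2}\|_\infty=O(\beta N^{-5/2}).$$

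Put $T_\pm=r_1(\pm)+P_\pm V_{k,2}$. Then $|T_\pm|=O(\beta N^{-5/2})$, and (10) gives

$$T_+-T_-\le4\beta\sqrt{M/K}.\tag{11}$$

**Step 3: The first-step choice.** Let $n_\pm$ be the current action counts, and let $t_\pm=n_\pm+\lambda/\|\phi(0)\|_2^2$. Then $0<t_\pm-n_\pm\le4$. With $\widehat P_\pm$ the empirical laws, the entries before clipping are

$$\frac{n_\pm}{t_\pm}\big(r_1(\pm)+\widehat P_\pm V_{k,2}\big)+\frac\beta{\sqrt{t_\pm}},$$

where the first term is zero if $n_\pm=0$.

Replacing $\widehat P_\pm$ by $P_\pm$ changes an entry by at most $M\sqrt N\|V_{k,2}\|_\infty/\sqrt{t_\pm}$. Replacing $n_\pm/t_\pm$ by 1 then changes it by at most $2|T_\pm|/\sqrt{t_\pm}$. So the entries equal

$$T_\pm+\big(1+O(1/N)\big)\beta/\sqrt{t_\pm}.$$

If $n_-\le K/N^2$, then $n_+\ge K/3$. By (11), the entry of $-$ then exceeds that of $+$ by at least

$$\beta K^{-1/2}\big(N/2-O(\sqrt N)\big)>0.$$

After clipping, either $-$ is the unique maximizer or both entries equal 2. In both cases $\pi_k(-)\ge1/2$.

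Thus, on the good event, either the final count of $-$ exceeds $K/N^2$, or $\sum_k\pi_k(-)\ge K/4$. The final count and $\sum_k\pi_k(-)$ have the same expectation. It follows that, for large $K$,

$$\mathbb E\,\mathrm{Regret}(K)=\Delta\,\mathbb E\sum_k\pi_k(-)\ge\frac{K\Delta}{4N^2}\ge K^{\chi-\delta}.\qquad\square$$

### C.3 PROOF OF COROLLARY 5.2

**Part 1.** If $\ell<\ell_\star$, then $\Phi(\ell)=\ell\ge1/2>\theta/2$. Otherwise $\Phi(\ell)>\theta/2$ by Lemma 5.1. In both cases $\chi<1-\theta/2$.

As $\rho\to\infty$, we have $\kappa_\star\to1$ and $\ell_\star\to\theta/2<\ell$, so (1) eventually applies. Its solution $\kappa$ tends to 1. Otherwise $c\to\infty$ along a subsequence on which $q(\mathsf K'-\mathsf E')$ is bounded away from zero, contradicting (1). Since $p^2/4<\Phi\le q^2/4$, we get $\Phi\to\theta/2$.

**Part 2.** Here $\ell=1/2$, so $\chi=1/2$ exactly when $\ell_\star\ge1/2$. For fixed $\rho$, the modulus $\kappa_\star$ decreases in $\theta$. Hence $\ell_\star=\theta\,\mathsf e(\kappa_\star)$ is continuous and strictly increasing in $\theta$. It tends to zero as $\theta\to0$ and exceeds $1/2$ at $\theta=1$. Solving $\theta\,\mathsf e(\kappa)=1/2$ and $\rho=\sqrt{2\theta}\,\mathsf r(\kappa)$ gives the stated curve.

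**Part 3.** As $\ell\to\infty$, equation (1) forces $\kappa\to0$, so $q\to\infty$ and $c\to\rho$. For $x\ge q/2$, the expression minimized in (2) is at least $q^2/16$. For $x<q/2$, it is at least $(c/q)\int_{q/2}^q\sqrt{q^2-t^2}\,dt$. Both bounds tend to infinity, so eventually $\Phi(\ell)\ge1/2$. $\square$
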